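# Exact Cost-effective Screening Policies in Polynomial Time for Progressive Diseases That Favor Early Testing

Claude

*Autonomous unpublished manuscript*

Screening programs are commonly designed with partially observable Markov decision processes (POMDPs), which are solved approximately when the horizon is long. We show that a broad class of them can be solved exactly in polynomial time. The class has one fallible test, a perfect confirmatory examination after each positive result, and no other signals apart from exits such as death or clinical diagnosis. The number of hidden stages is arbitrary, and all parameters may depend on age. We make two assumptions: the disease never regresses to health or becomes harder to detect, and postponing or dropping a single test never raises the expected net benefit of a patient who already has the disease. Under these assumptions, we compute a policy with maximum net monetary benefit among all history-dependent policies, although the value function can have exponentially many pieces. On any range of willingness to pay where the assumptions hold, we list the exact cost-effectiveness frontier in polynomial time per policy. If either assumption is removed, the problem is NP-hard with two hidden states. It is also NP-hard with fixed test accuracies, age-dependent transitions and rewards, and a precursor stage that is detectable but untreated.

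*Key words:* partially observable Markov decision process; cost-effectiveness analysis; screening; occupancy measure; computational complexity

## 1. Introduction

A health authority that funds a screening program must decide at which ages to test and how to respond to earlier results. Cost-effectiveness analysis compares the options by their quality-adjusted life expectancy (QALE) $q$ and their expected cost $c$. For a willingness to pay (WTP) $\lambda$, a policy is cost-effective if it maximizes the net monetary benefit (NMB) $\lambda q-c$. As $\lambda$ varies, these policies trace the cost-effectiveness frontier, whose slopes are the incremental cost-effectiveness ratios (ICERs).

Mohammadi et al. (2024) propose giving the policymaker the whole menu of cost-effective policies. Their algorithm finds one new policy with each ICER minimization. In screening, however, the disease is hidden and the test makes errors, so each minimization is a constrained POMDP. For long horizons they replace the belief space by a grid and obtain an approximate frontier. Their work bounds the number of optimization problems to be solved. It leaves open whether any one of them can be solved both exactly and efficiently.

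Their model has a feature that general POMDPs lack. Every positive result is followed by an examination that reveals the patient's state. Between such examinations, a policy is just a calendar of tests. This does not by itself make the problem easy: there are $2^T$ calendars over $T$ epochs, and the belief depends on the dates of all the negative tests.

We show that the best calendar can be found in polynomial time when the disease is progressive and earlier testing is better for the sick. The algorithm optimizes over at most $T^2$ numbers, namely the probabilities that a healthy person takes her $k$th test at epoch $t$. Given these numbers, the best way to assemble them into calendars is to let no two calendars cross. The resulting objective is concave and can be evaluated exactly.

## 2. Literature Review

Finite-horizon POMDPs are PSPACE-hard (Papadimitriou and Tsitsiklis 1987) and hard to approximate (Lusena et al. 2001). Exact value iteration stores all linear pieces of the value function (Smallwood and Sondik 1973). Grid methods give bounds, but their size is exponential in the number of hidden states (Lovejoy 1991). Golowich et al. (2023) and Dobson et al. (2026) obtain approximately optimal policies in quasipolynomial time when observations are sufficiently informative about the state. Our algorithm is exact and polynomial, for a different class in which waiting may reveal nothing and the test need not distinguish the disease stages.

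Inspection scheduling goes back to Barlow et al. (1963). When every intervention reveals the state, the last observed state and the elapsed time form a sufficient statistic; see Avrachenkov et al. (2026). False negatives destroy this reduction. The closest earlier models are those of Özekici and Pliska (1991), who apply dynamic programming to a deteriorating system with both kinds of test error, and Parmigiani (1996), who solves a continuous-time problem with fallible inspections and an arbitrary failure distribution. Zelen (1993) studies the placement of a fixed number of examinations.

Confirmatory examinations and lump-sum rewards at diagnosis also appear in cancer screening POMDPs (Ayer et al. 2012, Cevik et al. 2018, Li et al. 2026). Cevik et al. (2018) limit the number of tests and use mixed-integer programming. We know of no earlier exact algorithm for multi-stage screening with fallible tests that is polynomial in both the horizon and the number of stages.

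Our method draws on discrete convexity. Ordering binary sequences by their partial sums is central to the theory of multimodularity (Hajek 1985, Altman et al. 2003). Related orderings of observation schedules appear in Dance and Silander (2019), and Begen and Queyranne (2011) use discrete convexity for appointment scheduling. Interpolation along a chain is due to Edmonds (1970) and Lovász (1983), and its combination with the ellipsoid method to Grötschel et al. (1988). The removal of uppermost paths from a planar network comes from Ford and Fulkerson (1956). Our objective need not be supermodular, so the Edmonds–Lovász theorem does not apply directly. We prove a version for flows that lose mass at each test.

Finally, Krishnamurthy (2012) gives myopic bounds on optimal sampling policies for multi-state chains. The quadratic functions in our hardness proofs are half-products, whose minimization is NP-hard (Badics and Boros 1998).

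## 3. Contributions

Our main contribution is an exact polynomial-time algorithm for the screening model of Section 4 under Assumptions 1 and 2 (Theorem 1). It allows any number of hidden stages, age-dependent accuracy, arbitrary rewards in healthy states, and a limit on the number of tests. The main step is a majorization result (Proposition 2) that turns the search over calendars into a linear program with efficient separation.

On any WTP range where the assumptions hold, we obtain the exact menu sought by Mohammadi et al. (2024) in polynomial time per policy, and we solve the corresponding budget-constrained problems (Theorem 2). Under the same assumptions, the optimal decision is monotone in the odds of each disease stage (Proposition 3).

We also prove that neither assumption can simply be dropped unless P = NP (Theorem 3). The hardness extends to the normal–moderate–severe structure and test accuracies of Mohammadi et al. (2024), when transitions and rewards may depend on age.

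## 4. Screening Model

### 4.1. Model Formulation

All data are rational and are listed for each epoch. Polynomial time refers to the bit length of this input.

- **Decision Epochs:** $t=1,\dots,T$.
- **Core States:** The hidden state lies in a finite set $S$, divided into healthy states $H$ and disease states $D$. The initial belief is a row vector $b$. General sojourn times can be represented by including the time spent in a stage in the state.
- **Action Space:** At each epoch we wait ($a=0$) or test ($a=1$). A patient takes at most $K\le T$ tests.
- **Observation Probabilities:** A test in state $s$ is negative with probability $\beta_t(s)$. On $H$ this equals the specificity $\theta_t\in(0,1]$. On $D$ the sensitivity is $1-\beta_t(s)$. A positive result triggers an examination that reveals $s$. If $s\in D$, the patient is treated and the process ends. If $s\in H$, she remains in the program.
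- **Transition Probabilities:** A patient still in the program then moves according to a substochastic matrix $P_t$. The missing mass represents observed exits, such as death or clinical diagnosis. Discounting is included in $P_t$ as an exit with no reward.
- **Rewards:** The expected NMB of an epoch is $r_t(s,a)=\lambda q_t(s,a)-c_t(s,a)$. It includes confirmation costs and all lump sums at treatment, exit or the end of the horizon.

Policies may be randomized and may depend on the whole observed history.

Let $U_t=r_t(\cdot,0)+P_tU_{t+1}$, with $U_{T+1}=0$, be the value of never testing. The *yield* of a test is the gain from testing once, at epoch $t$, over never testing:

$$y_t(s)=r_t(s,1)-r_t(s,0)-\mathbb 1_{[s\in D]}\,(1-\beta_t(s))\,(P_tU_{t+1})(s).$$

We set $y_{T+1}=0$. Telescoping the values $U_t$ along the patient's path gives, for every policy $\pi$,

$$\mathrm{nmb}(\pi)=bU_1+\mathbb E^\pi\sum_{t:\ a_t=1}y_t(s_t). \tag{1}$$

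We call the second term the *incremental NMB*.

### 4.2. Assumptions and Main Result

Let $\rho_t(s)=\beta_t(s)/\theta_t$. On $D$ this is the negative likelihood ratio of the test, and on $H$ it equals one.

**ASSUMPTION 1 (Progression).** Whenever $t<T$ and $P_t(s,s')>0$, we have $\rho_{t+1}(s')\le\rho_t(s)$. If moreover $s\in D$, then $s'\in D$ and $\beta_{t+1}(s')\le\beta_t(s)$.

For example, this holds if the disease does not resolve, sensitivity is at least the false-positive rate and never falls along the course of the disease, and specificity does not fall with age.

**ASSUMPTION 2 (Early benefit).** For all $t\le T$ and $s\in D$, we have $y_t(s)\ge(P_ty_{t+1})(s)$.

Thus, for a patient who has the disease, a single test now is worth at least as much as a single test at the next epoch. It suffices that the yield be nonnegative and nonincreasing along the course of the disease. Sensitivity may rise with stage, provided that exits, discounting and lost treatment benefit offset the rise. No condition is placed on yields in healthy states. Both assumptions can be checked in $O(T|S|^2)$ arithmetic operations.

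**THEOREM 1.** Under Assumptions 1 and 2, the maximum NMB over all policies, and a deterministic policy attaining it, can be computed exactly in polynomial time.

The assumptions do not make the value function small.

**EXAMPLE 1.** Let $H=\{h\}$, $D=\{1,\dots,T\}$, $K=T$ and $\theta_t=1$. The state never changes, except that a patient in state $j$ exits after epoch $j$. On $D$ let $\beta_t=y_t=1/2$, and let $y_t(h)=-(T+1-t)$. Both assumptions hold. Suppose $b(j)=z_jb(h)$, and let $N_j$ be the number of tests scheduled through epoch $j$. The incremental NMB is

$$b(h)\sum_{j=1}^T\big[z_j(1-2^{-N_j})-N_j\big].$$

For $z_j=\tfrac32\,2^{k_j}$, the $j$th term has the unique integer maximizer $N_j=k_j$. Hence each of the $2^T$ calendars is uniquely optimal for some belief. Any method that lists the pieces of the value function takes exponential time on this example.

## 5. Solution Methodology

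### 5.1. Reduction to Schedules

A *schedule* is a word $x\in\{0,1\}^T$ that prescribes the actions until the first positive result or exit. Let $N_t(x)=x_1+\dots+x_t$ and $X=\{x:N_T(x)\le K\}$. Define

$$B_t=\mathrm{diag}(\beta_t),\qquad M_t(0)=P_t,\qquad M_t(1)=B_tP_t.$$

The vector $b_t(x)=bM_1(x_1)\cdots M_{t-1}(x_{t-1})$ is the unnormalized belief at epoch $t$.

Let $V_t^k(b')$ be the optimal incremental NMB from epoch $t$, with $k$ tests left and initial vector $b'\ge0$. It is positively homogeneous in $b'$, and $V_{T+1}^k=V_t^0=0$. Set

$$w_{t,k}(s)=y_t(s)+\mathbb 1_{[s\in H]}(1-\theta_t)\,V_{t+1}^{K-k}\big(P_t(s,\cdot)\big), \tag{2}$$

$$F(x)=\sum_{t:\ x_t=1}b_t(x)\,w_{t,N_t(x)}. \tag{3}$$

**LEMMA 1.** We have $V_1^K(b)=\max_{x\in X}F(x)$.

Each continuation value in Eq. 2 is the value of a problem of the same form on a shorter horizon. It is therefore enough to maximize $F$ when $w_{t,k}$ equals $y_t$ on $D$ and is arbitrary on $H$.

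### 5.2. An Exchange Inequality

For two words on the same interval of epochs, write $x\succeq x'$ if every partial sum of $x$ is at least the corresponding partial sum of $x'$. Thus $x$ is never behind $x'$ in its number of tests. An *advance* replaces an adjacent pair $01$ by $10$, or replaces a final $0$ by $1$. It raises exactly one partial sum by one.

**LEMMA 2.** If $x\succeq x'$, then $x$ is obtained from $x'$ by a sequence of advances. If they have the same number of tests, only advances of the first kind occur.

We split a schedule as $pf$, with a past $p$ and a future $f$, either of which may be empty. Let $W(p)=\prod_u\theta_u^{p_u}$ be the probability that a healthy person who takes the tests in $p$ has no false positive.

**PROPOSITION 1.** Suppose Assumptions 1 and 2 hold. Let $p\succeq p'$ have the same number of tests, let $f\succeq f'$, and let $pf\in X$. Then

$$\frac{F(pf)-F(pf')}{W(p)}\ \ge\ \frac{F(p'f)-F(p'f')}{W(p')}. \tag{4}$$

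A patient whose negative tests lie further in the past has higher odds of being in each disease stage. She therefore gains more from bringing future tests forward.

The weights in Eq. 4 matter. With one healthy state, no disease, no exits and $(w_1,w_2,w_3)=(0,0,-1)$, we have

$$F(101)-F(100)=-\theta_1,\qquad F(011)-F(010)=-\theta_2.$$

The unweighted inequality, which supermodularity would require, fails when $\theta_1>\theta_2$.

### 5.3. NMB Objective

Let $E=\{(t,k):1\le t\le T,\ 1\le k\le\min(t,K)\}$ and $d=|E|$. The *healthy occupancy measure* of a schedule is the vector $\mu(x)\in\mathbb R^E$ given by

$$\mu_{t,k}(x)=W(x_1\cdots x_{t-1})\,\mathbb 1_{[x_t=1,\ N_t(x)=k]}.$$

For a person who stays healthy and never exits, this is the probability of taking the $k$th test at epoch $t$ with no earlier false positive.

For any $\mu\in\mathbb R^E$, put $m_{0,0}=1$ and

$$m_{t,k}=m_{t-1,k}-\mu_{t,k+1}+\theta_t\mu_{t,k},\qquad 0\le k\le\min(t,K),$$

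where terms with indices out of range are zero. Define the polytope

$$Y=\{\mu:\ 0\le\mu_{t,k}\le m_{t-1,k-1}\text{ for all }(t,k)\in E\}.$$

It contains $\mu(x)$ for every $x\in X$.

A *chain* is a set of schedules that is totally ordered by $\succeq$. A *full chain* $C=(x^0,\dots,x^d)$ leads from $0^T$ to $1^K0^{T-K}$ by single advances. By Lemma 2, every chain in $X$ extends to a full chain.

**LEMMA 3.** We have the following.

(a) Every $\mu\in Y$ is a convex combination of the vectors $\mu(x)$ over some chain. For rational $\mu$, the chain and the weights can be computed in polynomial time.

(b) For every full chain $C$, there is a unique linear function $L_C$ with $L_C(\mu(x))=F(x)$ for all $x\in C$. It can be computed in polynomial time.

Although $L_C$ is fitted to only $d+1$ schedules, it bounds the value of all of them.

**PROPOSITION 2.** If $F$ satisfies Eq. 4, then $L_C(\mu(x))\ge F(x)$ for every full chain $C$ and every $x\in X$.

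This leads to a linear program in $d+1$ variables:

$$\begin{aligned}\max_{\mu,\zeta}\quad&\zeta\\ \text{s.t.}\quad&\zeta\le L_C(\mu)\quad\text{for every full chain }C,\\ &\mu\in Y,\quad\zeta\ge0.\end{aligned} \tag{5}$$

Its value is $\max_XF$. At any $\mu\in Y$, the chain from Lemma 3(a) supplies the tightest of its exponentially many constraints. Algorithm 1 uses this fact.

> **Data:** A schedule problem of the form in Eq. 3.
>
> **Result:** A schedule maximizing $F$.
>
> **Separation at $(\mu,\zeta)$:**
> 1. If $\zeta<0$ or a constraint of $Y$ is violated, return that constraint.
> 2. Decompose $\mu$ along a chain, extend it to a full chain $C$, and compute $L_C$.
> 3. If $\zeta>L_C(\mu)$, return the constraint of $C$. Otherwise report feasibility.
>
> **Optimization:** Solve Problem 5 by the ellipsoid method with this separation routine, and decompose the optimal $\mu$ along a chain.
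>
> **return** any schedule with positive weight.
>
> **Algorithm 1:** Chain Algorithm

Applying Algorithm 1 backward in time to the problems in Eq. 2 gives Theorem 1. The resulting policy is a table. It has one initial schedule, and one replacement schedule for each epoch, healthy state and number of remaining tests at which a false positive can occur.

### 5.4. Cost-effectiveness Frontier

Yields are affine in $\lambda$. If Assumption 2 holds at two WTP values, it therefore holds between them. Let $v(\lambda)$ be the optimal NMB, which is convex and piecewise affine.

**THEOREM 2.** Suppose Assumption 1 holds, and Assumption 2 holds at the rational values $0<\lambda_-<\lambda_+$.

(a) The pieces of $v$ on $[\lambda_-,\lambda_+]$ can be listed in order, in polynomial time per piece. Each comes with its exact endpoints and a deterministic policy that is optimal throughout it.

(b) Let a rational budget $\bar c$ lie between the costs of the optimal policies computed at $\lambda_-$ and $\lambda_+$. A policy maximizing QALE subject to expected cost at most $\bar c$ can be computed in polynomial time. It randomizes between at most two deterministic policies.

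The breakpoints in part (a) are the successive ICERs of Mohammadi et al. (2024). Within the stated range, each step of their frontier construction is thus carried out exactly, without a grid.

## 6. Policy Structure and Extensions

For $k\ge1$, let $Q_t^k(b,a)$ be the optimal incremental NMB from epoch $t$ with $k$ tests left, when the first action is $a$.

**PROPOSITION 3.** Under Assumptions 1 and 2, the function $Q_t^k(b,1)-Q_t^k(b,0)$ on $\mathbb R_+^S$ is nondecreasing in $b(s)$ for each $s\in D$.

Suppose there is one healthy state $h$, and testing is optimal at a belief with $b(h)>0$. By homogeneity, it remains optimal when any of the odds $b(s)/b(h)$ are raised. The disease stages need not be totally ordered.

Assumption 2 may fail at low WTP, at advanced ages, or when sensitivity rises steeply with stage. We measure the failure as follows. On $D$, define $\hat y_{T+1}=0$ and $\hat y_t=\max(y_t,P_t\hat y_{t+1})$, and let

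$$\eta=\max_{t,\ s\in D}\big(\hat y_t(s)-y_t(s)\big).$$

**COROLLARY 1.** Suppose Assumption 1 holds.

(a) If all sensitivities on $D$ are at least $\sigma>0$, a policy whose NMB is within $\eta/\sigma$ of the optimum can be computed in polynomial time.

(b) Consider a time-homogeneous, infinite-horizon model with no limit on the number of tests. Suppose the row sums of $P$ are at most $\gamma<1$, and $y\ge Py$ on $D$. An $\varepsilon$-optimal policy can be computed in time polynomial in the input length, $1/(1-\gamma)$ and $\log(1/\varepsilon)$.

## 7. Limits of Tractability

In the hearing model of Mohammadi et al. (2024), moderate loss usually produces a positive test, but only severe loss is treated. We define a *precursor model* with this structure. Its hidden states are normal, moderate and severe, and progression is by one step at a time. A test is available at every epoch, and is negative with probabilities $1\ge\theta>\beta>\delta>0$ in the three states. Every positive result reveals the state, but only a confirmed severe case leaves the program. Transition probabilities and yields may depend on age.

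**THEOREM 3.** Computing the optimal NMB is NP-hard for each of the following classes.

(a) Models of Section 4.1 with two hidden states and perfect specificity that satisfy Assumption 1.

(b) Models of Section 4.1 with two hidden states and perfect specificity that satisfy Assumption 2.

(c) Precursor models with any fixed rational $\theta,\beta,\delta$, under Turing reductions. This holds even if the yields are nonpositive in the normal and moderate states, and positive and nonincreasing with age in the severe state.

Part (c) includes the values $(0.88,\,0.125,\,0.067)$ of the hearing model. In these instances the disease becomes steadily easier to detect, and earlier testing is better in the treatable stage. A test can nevertheless come too early for a patient in the moderate stage.

## 8. Discussion and Conclusion

For single-test screening with perfect confirmation, under Assumptions 1 and 2, neither a long horizon nor a detailed natural history prevents exact optimization in polynomial time. The optimization takes place over the testing pattern of a healthy person. The disease model enters each schedule problem only when individual schedules are evaluated.

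The results have limits. They do not cover several fallible tests, inconclusive symptom signals, or screening opportunities that arrive at random. In particular, they do not solve the calibrated hearing model of Mohammadi et al. (2024), which has random opportunities and an untreated precursor. Theorem 3 uses age-dependent parameters of high numerical precision. It does not rule out good approximations, or exact algorithms for time-homogeneous precursor models. Finally, our running-time bound relies on the ellipsoid method, and we report no computational experiments.

## Appendix A Table of Notations

| Symbol | Description |
|---|---|
| $H$, $D$ | Healthy and disease states |
| $\beta_t(s)$, $\theta_t$, $\rho_t(s)$ | Probability of a negative result, specificity, and their ratio |
| $y_t$, $w_{t,k}$ | Yield, and yield including the continuation after a false positive |
| $X$, $N_t(x)$, $F(x)$ | Feasible schedules, number of tests through $t$, and schedule value |
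| $W(p)$ | Product of the specificities of the tests in $p$ |
| $\mu(x)$, $Y$ | Healthy occupancy measure and its polytope |
| $L_C$ | Linear interpolant of $F$ on the full chain $C$ |

## Appendix B Proofs

### B.1 Schedules and the Exchange Inequality

**Proof of Lemma 1:** A randomized policy is a mixture of deterministic ones, so we may consider only the latter. Until the first positive result or exit, a deterministic policy has a single possible history. Let $x$ be its actions along that history.

The probability of reaching epoch $t$ in state $s$ on this history is $b_t(x)(s)$. A test there earns $y_t(s)$ in Eq. 1. If $s\in H$, the test is positive with probability $1-\theta_t$. The state is then known, the vector at the next epoch is $P_t(s,\cdot)$, and $K-N_t(x)$ tests remain. The continuations on these disjoint branches can be optimized separately, which gives Eqs. 2 and 3. ■

**Proof of Lemma 2:** Suppose $x\ne x'$. Let $u$ be the first position where the partial sums differ, so that $x'_u=0$. Let $t\ge u$ be the last position of the run of zeros of $x'$ containing $u$. Then

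$$N_t(x')=N_u(x')<N_u(x)\le N_t(x).$$

Either $t$ is the final position or $x'_{t+1}=1$. An advance at $t$ is therefore possible, and it keeps the word below $x$. If the totals agree, $t$ is not the final position. Repeating this step proves the claim. ■

**Proof of Proposition 1:** The claim is trivial for an empty future. Otherwise, let the pasts cover epochs $1,\dots,t$, with $t<T$, and contain $k$ tests each. We compare the pasts and the futures separately.

- **Pasts.** Let $R_u=\mathrm{diag}(\rho_u)$ and
$$z(p)=\frac{b_{t+1}(p)}{W(p)}=b\,R_1^{p_1}P_1\cdots R_t^{p_t}P_t.$$
We claim that
$$z(p)=z(p')\text{ on }H,\qquad z(p)\ge z(p')\text{ on }D. \tag{6}$$
A path ending in $H$ has stayed in $H$, where $\rho_u=1$. This gives the equality. Replacing $01$ by $10$ at epochs $u,u+1$ replaces the factor $P_uR_{u+1}$ by $R_uP_u$. Assumption 1 gives $R_uP_u\ge P_uR_{u+1}$ entrywise. All other factors are nonnegative, so the inequality follows from Lemma 2.

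- **Futures.** Let $\alpha_u(f)\in\mathbb R^S$ be the value of following $f$ from epoch $u$, given that $k$ tests were used through epoch $t$. It does not otherwise depend on the past. Since $D$ is closed and $w=y$ on $D$, its restriction to $D$ satisfies
$$\alpha_u=f_uy_u+M_u(f_u)\alpha_{u+1},\qquad\alpha_{T+1}=0.$$
In the rest of this step, all vectors and matrices are restricted to $D$. Assumption 2 gives $y_u\ge0$ by backward induction, so $\alpha_u\ge0$. Replacing $01$ by $10$ at $u,u+1$ changes $\alpha_u$ by
$$(y_u-P_uy_{u+1})+(B_uP_u-P_uB_{u+1})P_{u+1}\alpha_{u+2}.$$
The first term is nonnegative by Assumption 2, and the second by Assumption 1. Adding a test at $T$ changes $\alpha_T$ by $y_T\ge0$. These changes propagate backward through nonnegative matrices. By Lemma 2,
$$\alpha_{t+1}(f)\ge\alpha_{t+1}(f')\text{ on }D. \tag{7}$$

Finally, $F(pf)-F(pf')=b_{t+1}(p)\,[\alpha_{t+1}(f)-\alpha_{t+1}(f')]$, and likewise for $p'$. The left side of Eq. 4 minus the right side therefore equals

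$$[z(p)-z(p')]\,[\alpha_{t+1}(f)-\alpha_{t+1}(f')].$$

This is nonnegative by Eqs. 6 and 7. ■

### B.2 NMB Maximization

**Proof of Lemma 3:** (a) Form a network with nodes $(t,k)$, where $0\le t\le T$ and $0\le k\le\min(t,K)$. The wait arc from $(t-1,k)$ to $(t,k)$ carries $m_{t-1,k}-\mu_{t,k+1}$. The test arc from $(t-1,k-1)$ to $(t,k)$ carries $\mu_{t,k}$, of which a fraction $\theta_t$ arrives. For $\mu\in Y$ these flows are nonnegative, one unit leaves $(0,0)$, and arriving flow equals departing flow at every node with $0<t<T$. A schedule $x$ is a path, and $\mu(x)$ corresponds to sending one unit into it.

While the source has positive outflow, construct a path by taking the test arc whenever it has positive flow, and the wait arc otherwise. Since $\theta_t>0$, conservation shows that every arc of this path has positive flow. Subtract the largest multiple of the path's unit flow that keeps all flows nonnegative. This preserves conservation and empties at least one arc of the path.

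The chosen path dominates every path in the current support. Indeed, a path could first overtake it only by taking a positive test arc at a node where the chosen path waits, which is impossible. Supports shrink, so the chosen schedules strictly decrease, and there are at most $d+1$ of them. When the source outflow is zero, all flows are zero by conservation. The weights therefore sum to one and reproduce $\mu$.

Choose one emptied arc from each round. The equations stating that these arcs are emptied form a nonsingular triangular system for the weights, with entries of polynomial length. By Cramer's rule, all weights and residual flows have polynomial length.

(b) Suppose step $j$ of $C$ raises $N_t$ from $k-1$ to $k$. Each $(t,k)\in E$ occurs in exactly one step. The $k$th test of $x^j$ is at epoch $t$, so $\mu_{t,k}(x^j)>0$. For $i<j$ we have $N_t(x^i)<k$, so $\mu_{t,k}(x^i)=0$. Hence $\mu(x^1),\dots,\mu(x^d)$ form a triangular basis of $\mathbb R^E$. Also $\mu(x^0)=0$ and $F(x^0)=0$. Solving the triangular system gives $L_C$. ■

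**Proof of Proposition 2:** Let $G(x)=L_C(\mu(x))-F(x)$. The vector $[\mu(pf)-\mu(pf')]/W(p)$ depends on $p$ only through its length and its number of tests. Hence $L_C\circ\mu$ satisfies Eq. 4 with equality, and

$$\frac{G(pf)-G(pf')}{W(p)}\le\frac{G(p'f)-G(p'f')}{W(p')} \tag{8}$$

for all words as in Proposition 1. Moreover, $G=0$ on $C$.

We prove by induction on $j$ that $G(x)\ge0$ for all $x\preceq x^j$. The case $j=0$ is immediate, and the case $j=d$ is the proposition. Suppose step $j$ raises $N_t$ from $k-1$ to $k$. Take $x\preceq x^j$ with $x\not\preceq x^{j-1}$. Then $N_t(x)=k$. Since $N_{t-1}(x)\le N_{t-1}(x^j)=k-1$, we also have $N_{t-1}(x)=k-1$.

**Case $t=T$.** Here $x^j=p1$, $x^{j-1}=p0$ and $x=p'1$, where $p\succeq p'$ have the same number of tests. Eq. 8 gives $G(p'1)\ge G(p'0)$. The right side is nonnegative because $p'0\preceq x^{j-1}$.

**Case $t<T$.** Write $x^j=p\,10\,f$ and $x^{j-1}=p\,01\,f$. Since $k\le N_{t+1}(x)\le N_{t+1}(x^j)=k$, we have $x=p'\,10\,f'$. Here $p\succeq p'$ have the same number of tests, and $f\succeq f'$. For $\tilde p\in\{p,p'\}$ and $\tilde f\in\{f,f'\}$, define

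$$G_1(\tilde p,\tilde f)=G(\tilde p\,10\,\tilde f),\qquad G_0(\tilde p,\tilde f)=G(\tilde p\,01\,\tilde f).$$

All four values of $G_0$ are nonnegative by the induction hypothesis, and $G_1(p,f)=G_0(p,f)=0$.

Let $\kappa=\theta_t/\theta_{t+1}$. Apply Eq. 8 with the split after epoch $t-1$ and the futures $10\tilde f\succeq01\tilde f$. Then apply it with the split after epoch $t+1$ and the pasts $\tilde p10\succeq\tilde p01$. We obtain

$$\frac{(G_1-G_0)(p,\tilde f)}{W(p)}\le\frac{(G_1-G_0)(p',\tilde f)}{W(p')}, \tag{9}$$

$$(G_1-\kappa G_0)(\tilde p,f)\le(G_1-\kappa G_0)(\tilde p,f'). \tag{10}$$

The order in which we use these inequalities depends on $\kappa$.

- If $\kappa\ge1$, Eq. 10 gives $(G_1-\kappa G_0)(p,f')\ge0$. Since $G_0\ge0$, it follows that $(G_1-G_0)(p,f')\ge0$. Eq. 9 then gives $G_1(p',f')\ge G_0(p',f')\ge0$.
- If $\kappa<1$, Eq. 9 gives $(G_1-G_0)(p',f)\ge0$. Since $G_0\ge0$, it follows that $(G_1-\kappa G_0)(p',f)\ge0$. Eq. 10 then gives $G_1(p',f')\ge\kappa G_0(p',f')\ge0$.

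In both cases $G(x)=G_1(p',f')\ge0$. ■

**Proof of Theorem 1:** We use the following result (Grötschel et al. 1988, Theorem 6.4.9). Suppose a nonempty rational polytope is defined by inequalities whose encoding lengths have a known bound, and it has a polynomial-time separation routine. Then a rational linear objective can be maximized over it exactly, in time polynomial in the dimension, that bound and the length of the objective.

We first consider one schedule problem.

- **Value.** Let $x^*$ maximize $F$. Since $F(x^*)\ge F(0^T)=0$, Propositions 1 and 2 show that $(\mu(x^*),F(x^*))$ is feasible in Problem 5. Conversely, let $(\mu,\zeta)$ be feasible. Write $\mu=\sum_i\omega_i\mu(x^{(i)})$ as in Lemma 3(a), and extend the chain to a full chain $C$. Then
$$\zeta\le L_C(\mu)=\sum_i\omega_iF(x^{(i)})\le F(x^*).$$
Thus Problem 5 has value $F(x^*)$. At an optimum, every schedule with positive weight maximizes $F$.

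- **Separation.** Let $\mu\in Y$, with $C$ as above. For any full chain $C'$, Proposition 2 gives
$$L_{C'}(\mu)=\sum_i\omega_iL_{C'}(\mu(x^{(i)}))\ge\sum_i\omega_iF(x^{(i)})=L_C(\mu).$$
Hence the separation routine is correct. By Lemma 3, it runs in polynomial time and all constraints have polynomial length.

For the full model, compute $V_{t+1}^k(P_t(s,\cdot))$ for all $s\in H$ and $k<K$, in decreasing order of $t$, and then compute $V_1^K(b)$. A limit exceeding the remaining horizon is reduced to that horizon. Each of these at most $1+|H|TK$ problems inherits Assumptions 1 and 2.

It remains to bound the numbers passed between the problems. Let $\Delta$ be a common denominator of the probabilities and rewards. The value of a deterministic policy is a sum of products of at most $2T+2$ such numbers. It is therefore an integer multiple of $\Delta^{-(2T+2)}$, of absolute value at most $T\max|r_t(s,a)|$. Each continuation value is a difference of two such values. Their lengths are thus bounded by a single polynomial in the original input length. ■

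### B.3 Frontier, Structure and Extensions

**Proof of Theorem 2:** By the last paragraph, the QALEs and costs of all deterministic policies have a common denominator and numerators of polynomial length. Two distinct lines $\lambda q-c$ and $\lambda q'-c'$ can meet only at $(c-c')/(q-q')$. We can therefore compute an integer $Z$ of polynomial length that bounds the denominators of all such points and of $\lambda_\pm$. Call a fraction with denominator at most $Z$ *critical*. Distinct critical fractions differ by at least $Z^{-2}$.

(a) Let $\lambda_0<\lambda_+$ be the left endpoint of the next piece, starting with $\lambda_-$. Compute an optimal policy $\pi$ at $\lambda_0+Z^{-2}/2$. No critical fraction lies in $(\lambda_0,\lambda_0+Z^{-2})$, so $\pi$ is optimal on the whole piece.

The set of $\lambda\in[\lambda_-,\lambda_+]$ at which $\pi$ is optimal is an interval. Membership is decided by one application of Theorem 1. Bisection locates the right endpoint in an interval of length less than $Z^{-2}/2$, and continued fractions recover the unique critical fraction there. This takes polynomially many applications.

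(b) Maintain $\lambda'<\lambda''$ and optimal deterministic policies $\pi',\pi''$ at these values, with $c(\pi')\le\bar c\le c(\pi'')$. Bisect until $\lambda''-\lambda'<Z^{-2}$. The interval then contains at most one critical fraction. Let $\lambda^*$ be that fraction, or $\lambda'$ if there is none. No two distinct policy lines meet elsewhere in the interval, so both policies are optimal at $\lambda^*$.

Mix them to obtain cost $\bar c$, and let $\bar q$ be the resulting QALE. Any policy with $c\le\bar c$ satisfies $\lambda^*q-c\le\lambda^*\bar q-\bar c$. Since $\lambda^*>0$, this gives $q\le\bar q$. ■

**Proof of Proposition 3:** We use backward induction on $t$, for all $k$ together. Fix $b$. For $a\in\{0,1\}$, let $x^{(a)}$ be the schedule that begins with $a$ and afterward tests whenever a test remains and testing is optimal. It attains $Q_t^k(b,a)$.

We claim that $x^{(1)}\succeq x^{(0)}$. This holds at the first epoch. Suppose it holds through epoch $u<T$. If $x^{(1)}$ has used strictly more tests, it holds through $u+1$. If the counts are equal, Eq. 6 applies to the two pasts. By homogeneity and the induction hypothesis at $u+1$, if $x^{(0)}$ tests at $u+1$, then so does $x^{(1)}$. This proves the claim.

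Now vary one coordinate $b(s)$ with $s\in D$. Each $Q_t^k(b,a)$ is a maximum of finitely many linear functions of $b$. Except at finitely many points, its derivative in $b(s)$ is $\alpha_t(x^{(a)})(s)$, with $x^{(a)}$ constructed at that point. By Eq. 7, the derivative for $a=1$ is at least that for $a=0$. The difference is continuous, so it is nondecreasing. ■

**Proof of Corollary 1:** (a) Replace $y$ by $\hat y$ on $D$. The new yields satisfy Assumption 2, so Theorem 1 gives an optimal policy $\hat\pi$ for them. Since $\hat y\ge y$, its modified value is at least the true optimum. By Eq. 1, its true value is lower by at most $\eta$ times the expected number of tests taken in $D$. Each such test ends the process with probability at least $\sigma$, so this expectation is at most $1/\sigma$.

(b) On $D$ we have $y\ge P^jy\to0$, so $y\ge0$. The model that forbids tests after epoch $T$ has the same yields and therefore satisfies Assumption 2. Truncating any policy changes Eq. 1 by at most $\gamma^T\|y\|_\infty/(1-\gamma)$. Choose $T$ to make this at most $\varepsilon$, and apply Theorem 1. ■

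### B.4 Hardness Results

We reduce from SUBSET SUM, which is NP-complete (Garey and Johnson 1979). Given positive integers $a_1,\dots,a_n$ with sum $A\ge2$ and a positive integer $\tau\le A$, it asks whether some subset sums to $\tau$. Throughout, $K=T$.

**Proof of Theorem 3(a) and (b):** Let $T=n$ and $\varepsilon=A^{-3}$. There is one healthy state and one disease state, each with initial probability $1/2$. There are no transitions or exits, and $\theta_t=1$. In the disease state, the sensitivity and the yield at epoch $t$ both equal $\varepsilon a_t$. In the healthy state, the yield is

$$-\big(\varepsilon a_t+\varepsilon^2a_t^2/2-\varepsilon^2\tau a_t\big).$$

The total yield of a diseased patient is $1-\prod_t(1-\varepsilon a_tx_t)$. Expanding to second order with the Bonferroni inequalities gives

$$2F(x)=\frac{\varepsilon^2}{2}\Big[\tau^2-\Big(\sum_ta_tx_t-\tau\Big)^2\Big]+e(x),\qquad0\le e(x)\le\frac{\varepsilon^3A^3}{6}=\frac{\varepsilon^2}{6}.$$

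Hence $\max2F\ge\varepsilon^2\tau^2/2$ exactly when some subset sums to $\tau$. If the $a_t$ are listed in nondecreasing order, Assumption 1 holds. If they are listed in nonincreasing order, Assumption 2 holds. ■

**Proof of Theorem 3(c):** We proceed in three steps.

- **Removing the continuation values.** The proof of Lemma 1 applies to the precursor model. It gives $w_t=y_t$ in the severe state and
$$w_t(s)=y_t(s)+(1-\beta_t(s))V_{t+1}(P_t(s,\cdot))$$
in the other two states, where $\beta_t(s)$ is $\theta$ or $\beta$. Given an oracle for the optimal NMB, we can realize any prescribed $w$. Work backward in time, obtain $V_{t+1}$ from the oracle, and solve for $y_t$. Each $V_{t+1}$ is the value of one schedule under $w$, so it has polynomial length. It is nonnegative, so $y\le w$. It thus suffices to prove that maximizing $F$ is NP-hard for vectors $w$ with the signs and monotonicity in the theorem.

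- **Forcing one test in each pair of epochs.** Let $T=2n$ and $b=(1/2,0,1/2)$. At epochs $2i-1$ and $2i$, set
$$w(\text{normal})=-\sum_{l=i}^n\nu_l,\qquad w(\text{moderate})=0,\qquad w(\text{severe})=n+1-i,$$
where $\nu_l=[(\delta/\theta)^{l-1}+(\delta/\theta)^l]/2$. Without transitions, summation by parts shows that $2F$ equals
$$F_0(x)=\sum_{i=1}^n\ \sum_{0\le k<N_{2i}(x)}(\delta^k-\nu_i\theta^k).$$
The summand is positive for $k<i$ and negative for $k\ge i$. The maximizers of $F_0$ are therefore exactly the *regular* schedules, which have $N_{2i}=i$ for all $i$. The terms $k=i-1$ and $k=i$ show that any other schedule loses at least $g=\delta^n(\theta-\delta)/2$.

- **Encoding the instance.** Between epochs $2i-1$ and $2i$, let normal progress to moderate with probability $1-\varphi_i/\varphi_{i-1}$. Let moderate progress to severe with probability $1-\psi_i/\psi_{i-1}$. Here $\varphi_0=\psi_0=1$, and no other transitions occur. Describe a regular schedule by $\xi\in\{0,1\}^n$, where $\xi_i=1$ if its $i$th test is at epoch $2i$. Put
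$$J_j=\sum_{l=j}^n\delta^{l-j}(n+1-l),\qquad J_{n+1}=0,$$
so that $J_j-\beta J_{j+1}\ge1$.

  On regular schedules, the initially severe patients contribute a constant, and the yields collected in the normal state are affine in $\xi$. An initially normal patient becomes moderate in pair $i$ and severe in pair $j>i$ with probability $(\varphi_{i-1}-\varphi_i)(\psi_{j-1}-\psi_j)/\psi_i$. Given this course, her expected yield in the severe state is
$$\theta^{i-1}\,[\theta-(\theta-\beta)\xi_i]\;\beta^{j-i-1}\,[\beta J_{j+1}+(J_j-\beta J_{j+1})\xi_j].$$
Hence
$$2F=\text{const}+\sum_i\ell_i\xi_i-\sum_{i<j}u_iv_j\xi_i\xi_j,$$
with computable coefficients $\ell_i$ and
$$u_i=\frac{(\varphi_{i-1}-\varphi_i)\,\theta^{i-1}(\theta-\beta)}{\beta^i\psi_i},\qquad v_j=(\psi_{j-1}-\psi_j)\,\beta^{j-1}(J_j-\beta J_{j+1}).$$

  For a small $\varepsilon>0$, choose $\psi$ so that $v_j=\varepsilon a_j$, and then choose $\varphi$ so that $u_i=2\varepsilon a_i$. Finally, add
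$$\frac{\varepsilon^2(2\tau a_i-a_i^2)-\ell_i}{\theta^{i-1}\varphi_i}$$
to $w_{2i}(\text{normal})$. This changes only the coefficient of $\xi_i$. On regular schedules we now have
$$2F(\xi)=2F(\xi=0)+\varepsilon^2\Big[\tau^2-\Big(\sum_ia_i\xi_i-\tau\Big)^2\Big]. \tag{11}$$

  Because $\theta,\beta,\delta$ are fixed, the progression probabilities are at most $\varepsilon A\,2^{O(n)}$ once $\varepsilon\le2^{-\Omega(n)}/A$ is small enough. The same bound holds for the $|\ell_i|$, which vanish without transitions, and hence for the changes in $w$. It follows that $|2F-F_0|\le\varepsilon A\,2^{O(n)}$ on all schedules. Take $\varepsilon=2^{-\Gamma n}/A$ with a sufficiently large integer constant $\Gamma$. Then all probabilities are valid, $w(\text{normal})$ remains negative, and $|2F-F_0|<g/2$. All data have polynomial length.

Every maximizer of $F$ is now regular. By Eq. 11, the maximum of $2F$ equals $2F(\xi=0)+\varepsilon^2\tau^2$ exactly when some subset sums to $\tau$. ■
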